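\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\one}{\vec{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\pos}{pos}

\title{A Two-Thirds Power Law for Continuous Rank Reduction\\ in Bimatrix Games}
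\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how far the rank of a bimatrix game can be lowered by continuous transformations, linear or not. A continuous reduction receives an arbitrary $n\times n$ game with payoffs in $[0,1]$. It submits a fixed number of adaptively chosen games, of any fixed sizes, to a solver that may return any of their equilibria, and then outputs a pair of strategies. The queries and the output depend continuously on the input and the earlier answers. For every fixed $0<\eps<1/1280$, we prove that the least rank of the queries with which one can guarantee an $\eps$-Nash equilibrium is $\Theta(n^{2/3})$. One query attains this bound, and no number of queries improves its order. For every $\eps<1/8$ the rank must exceed $\sqrt n-3$, and no number of calls to a rank-$1$ solver handles all $12\times12$ games. For exact equilibria and one query, the least rank is exactly $n-1$. The lower bounds are topological and need no complexity assumption. They concern continuous reductions and are not bounds on running time.
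\end{abstract}

\section{Introduction}\label{sec:intro}

Finding a Nash equilibrium (NE) of a two-player game is PPAD-complete \cite{CDT,DGP}. One response to this hardness is to transform a given game into one that we know how to solve. The usual measure of progress is the \emph{rank} of the game, that is, the rank of the sum of its two payoff matrices \cite{KT}. Games of rank $0$ are linear programs, and games of rank $1$ can also be solved in polynomial time \cite{AGMSS}.

Heyman \cite{Heyman} showed how to recognize the games that a positive affine transformation (PAT) turns into rank-$1$ games. These form a manifold of tractable games, many of which have full rank. That paper leaves two directions open. It notes that nonlinear transformations may also preserve equilibria, and it proposes to compute approximate equilibria by deriving a rank-$1$ game that approximates a given one. Both lead to the same question: \emph{to what rank can an arbitrary game be reduced, once nonlinear transformations and approximation are allowed?}

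Some restriction is needed for the question to have an unconditional answer, because an unrestricted transformation could solve the game itself and hand over a trivial one. The restriction we impose is continuity. It admits PATs, rescaling of rows and columns, thresholding of singular values, the addition of auxiliary strategies, any fixed number of gradient steps, and preprocessing by neural networks with continuous activations. We put no limit on the cost of a transformation or on the size of the games it produces. We also let it use the solver repeatedly. For every small fixed error, we determine the necessary rank up to a constant factor. For $n\times n$ games it is of order $n^{2/3}$.

\subsection{Prior Work}\label{subsec:prior}

Moulin and Vial \cite{MV} characterized the games that are PATs of zero-sum games. Heyman \cite{Heyman} treated rank $1$, and Heyman and Gupta \cite{HG} computed the least rank attainable by a PAT. The latter paper asks whether weaker notions of equivalence allow further reductions. Tewolde and Conitzer \cite{TC} showed that, among transformations applied separately to each payoff entry, only PATs preserve the equilibria of all games. The transformations considered here need not be separable, and need not preserve the strategy sets.

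Kannan and Theobald \cite{KT} approximate equilibria of games of fixed rank, and Alon et al.\ \cite{ALSV} extend this to games whose payoff sum is entrywise close to a matrix of low rank. Entrywise approximation does not lower the rank much in the worst case. By the Eckart--Young theorem, a matrix within $1/2$ of an $n\times n$ Hadamard matrix has rank at least $3n/4$. Mehta \cite{Mehta} proved that games of rank $3$ are PPAD-hard, and the same has been announced for rank $2$ (see \cite{AGMSS}). Thus the rank hierarchy collapses under polynomial-time reductions. Those reductions work on binary encodings, and we show that no such collapse occurs under continuous reductions.

Pauly \cite{Pauly} and Crook and Pauly \cite{CP} classify equilibrium computation under Weihrauch reductions. These are continuous in the \emph{names} of real numbers, whereas ours are continuous in the payoffs themselves. Our question is closer to the topological study of algebraic functions and algorithms by Arnold \cite{Arnold} and Smale \cite{Smale}. We know of no earlier bounds on the rank needed by continuous reductions beyond the bound $n-1$ given by PATs.

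Several of our tools are borrowed. The exact theorem uses the coordinates of the Kohlberg--Mertens structure theorem \cite{KM}. Carrying an odd index through a family of problems is the idea of Dold's fixed point transfer \cite{Dold}. Our Borsuk--Ulam argument on a product of spheres follows the method of Ramos \cite{Ramos}. The use of disjoint transpositions comes from the lower bound of Buhler and Reichstein \cite{BR} on the essential dimension of symmetric groups. The upper bound combines Mehta's idea of evaluating piecewise linear maps inside a zero-sum game \cite{Mehta}, the matching-pennies embedding of \cite{CDT,DGP}, and the recovery of sparse nonnegative vectors from moments \cite{DT}.

\subsection{Our Contribution}\label{subsec:contribution}

All statements below concern continuous reductions defined on all $m\times n$ games with payoffs in $[0,1]$.

First, every game can be reduced, with error $\eps>0$, to a single game of rank at most $16(mn/\eps^2)^{1/3}$ with $O(m+n)$ strategies. For square games and fixed $\eps$ this rank is sublinear.

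Second, for $\eps<1/1280$ the queries must have rank at least $\lfloor\frac1{18}\min\{m,n,(mn)^{1/3}\}\rfloor$, however many there are. For fixed positive $\eps$ in this range, the two bounds agree up to a constant factor for games of every shape. A lower bound of order $\sqrt{\min\{m,n\}}$ holds for all $\eps<1/8$. So, rather as radicals do not suffice for the quintic, no solver of fixed rank suffices for general games, even when its answers are composed. This remains true if the solver accepts every PAT of a low-rank game. In particular, it applies when the algorithm of \cite{Heyman} is used as a subroutine.

Third, an exact reduction with one query cannot discard any equilibrium, or any cohomology class of the equilibrium set. It therefore needs rank $\min\{m,n\}-1$. In the worst case, no continuous transformation improves on the row and column subtraction of \cite{Heyman}.

The exponent $2/3$ arises on the two sides for different reasons. The upper bound balances $s$ large coordinates against $mn/s^2$ large singular values. The lower bound needs $r$ disjoint patches of size about $r\times r$ in the payoff matrix.

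\subsection{Notation}\label{subsec:notation}

Vectors are columns and are printed in bold. We write $\one$ for an all-ones vector, $\Delta_n$ for the probability simplex in $\R^n$, and $(\vec x)_+$ for the coordinatewise positive part. For a set $I$ of indices, $\vec p(I)=\sum_{a\in I}p_a$. As in \cite{Heyman}, $\mc M_{m\times n}$ is the space of matrices $\one\vec u^\tr+\vec v\one^\tr$. A subset of a space is \emph{clopen} if it is both closed and open. Indices and \v{C}ech cohomology $\check H^*$ are taken with coefficients in $\F_2$.

\section{Preliminaries}\label{sec:prelim}

An $m\times n$ game is a pair $G=(A,B)$ of real matrices. If the players choose $\vec p\in\Delta_m$ and $\vec q\in\Delta_n$, they receive $\vec p^\tr A\vec q$ and $\vec p^\tr B\vec q$. The pair $(\vec p,\vec q)$ is an \emph{$\eps$-NE} if neither player can gain more than $\eps$ by deviating. It is \emph{$\eps$-well-supported} if each pure strategy in use is within $\eps$ of a best response; this is a stronger condition. The set of exact equilibria is denoted by $\Phi(G)$.

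A PAT replaces $(A,B)$ by $(\alpha_1A+\one\vec u^\tr,\alpha_2B+\vec v\one^\tr)$ with $\alpha_1,\alpha_2>0$. It does not change $\Phi$.

\begin{definition}[Strategic rank]
The strategic rank of $(A,B)$ is the least rank of one of its PATs:
\[
\srank(A,B)=\min\{\rank(A+\gamma B-D):\gamma>0,\ D\in\mc M_{m\times n}\}.
\]
\end{definition}

The games identified in \cite{Heyman} have strategic rank at most $1$. The decomposition used there subtracts an element of $\mc M_{m\times n}$, linear in $A+B$, that clears one row and one column of $A+B$. Hence every game has a PAT, depending linearly on the game, of rank at most $\min\{m,n\}-1$.

The following elementary lemma links rank with the topology of $\Phi$. Its proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:pair}
Let $(\vec p^+,\vec q^+),(\vec p^-,\vec q^-)\in\Phi(A,B)$. The two numbers
\[
(\vec p^+-\vec p^-)^\tr A(\vec q^+-\vec q^-)\quad\text{and}\quad(\vec p^+-\vec p^-)^\tr B(\vec q^+-\vec q^-)
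\]
are nonnegative. If both vanish, then the segment joining the two equilibria lies in $\Phi(A,B)$.
\end{lemma}

For $\vec z=(\vec p,\vec q)\in\R^{m+n}$, put $\vec v_G(\vec z)=(A\vec q,B^\tr\vec p)$. Let $\pi$ be the Euclidean projection onto $\Delta_m\times\Delta_n$, and define
\begin{equation}\label{eq:H}
H_G(\vec z)=\vec z-\pi\big(\vec z+\vec v_G(\vec z)\big).
\end{equation}
The zeros of $H_G$ are exactly the equilibria of $G$. The map is jointly continuous in $G$ and $\vec z$, and it differs from the identity by an amount bounded independently of $G$.

Let $H:\R^d\to\R^d$ be continuous, and let $K$ be a compact, relatively open subset of $H^{-1}(0)$. We write $\ind(H,K)\in\F_2$ for the Brouwer degree of $H$, modulo $2$, on a bounded open neighborhood of $K$ whose closure contains no other zero. For a clopen set $K\subseteq\Phi(G)$, its \emph{index} is $\ind(H_G,K)$. We use three standard properties \cite[Ch.~1]{Deimling}.

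\begin{fact}\label{fact:index}
\begin{enumerate}[label=(\roman*)]
\item The index is additive over disjoint unions.
\item The index of $\Phi(G)$ is $1$.
\item Let $G_x$ depend continuously on a point $x$ of a metric space, and let $K$ be clopen in $\{(x,\vec z):\vec z\in\Phi(G_x)\}$. Then the index of the fiber $K_x\subseteq\Phi(G_x)$ is locally constant in $x$.
\end{enumerate}
\end{fact}

\section{Problem Formulation and Main Results}\label{sec:main}

Fix $m,n\ge2$. Let $\mc G$ be the compact space of all $m\times n$ games with payoffs in $[0,1]$.

\begin{definition}[Continuous reduction]\label{def:reduction}
A continuous reduction with $h\ge1$ calls consists of query maps $T_1,\dots,T_h$ and a decoder $\Dec$. Set $Z_0=\mc G$. The map $T_j$ is a continuous map from $Z_{j-1}$ to the real games of some fixed size $m_j\times n_j$, and
\[
Z_j=\{(\zeta,\vec z):\zeta\in Z_{j-1},\ \vec z\in\Phi(T_j(\zeta))\}
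\]
is the space of transcripts after $j$ calls. The decoder is a continuous map $\Dec:Z_h\to\Delta_m\times\Delta_n$.

The reduction has \emph{error} $\eps$ if $\Dec(G,\vec z_1,\dots,\vec z_h)$ is an $\eps$-NE of $G$ for every element of $Z_h$. It has \emph{rank at most $k$} if $\srank T_j(\zeta)\le k$ for all $j$ and all $\zeta\in Z_{j-1}$.
\end{definition}

The spaces $Z_j$ are compact. The number of calls and the sizes of the queries may be arbitrary functions of $m$, $n$ and $\eps$. As usual for search problems, the reduction must work whichever equilibria the solver returns. The PAT that witnesses the low rank of a query is not required to vary continuously. So the case distinctions in the algorithms of \cite{Heyman,HG} can be regarded as part of the solver.

Let $\rho(m,n,\eps)$ be the least rank of a continuous reduction with error $\eps$. Let $\rho_1(m,n,\eps)$ be the least rank of one with a single call.

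\begin{theorem}[Main result]\label{thm:main}
Let $0<\eps<1/1280$ and $\ell=\min\{m,n,(mn)^{1/3}\}$. Then
\[
\lfloor\ell/18\rfloor\le\rho(m,n,\eps)\le\rho_1(m,n,\eps)\le16\,\eps^{-2/3}\,\ell .
\]
In particular, for each fixed $\eps$ in this range, both $\rho(n,n,\eps)$ and $\rho_1(n,n,\eps)$ are $\Theta(n^{2/3})$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lower}(b) below with $r=\lfloor\ell/18\rfloor$, if this is positive, together with Theorem~\ref{thm:upper}.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $r\ge1$ be an integer. Then $\rho(m,n,\eps)\ge r$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $0\le\eps<1/8$ and $\min\{m,n\}\ge(r+1)(r+2)$;
\item $0\le\eps<1/1280$, $\min\{m,n\}\ge18r$ and $mn\ge36r^3$.
\end{enumerate}
\end{theorem}

Case (a) gives $\rho(n,n,\eps)\ge\lfloor\sqrt n\rfloor-2$. With $r=2$, it says that calls to a rank-$1$ solver cannot produce an error below $1/8$ on all $12\times12$ games.

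\begin{theorem}[Upper bound]\label{thm:upper}
For $0<\eps\le1$ there is a continuous reduction with one call whose output is always $\eps$-well-supported. Its query $(\hat A,\hat B)$ has $O(m+n)$ strategies and satisfies
\[
\rank(\hat A+\hat B)\le\min\{m-1,\ n-1,\ 16(mn/\eps^2)^{1/3}\}.
\]
\end{theorem}

\begin{theorem}[Exact reductions]\label{thm:exact}
Let $(T,\Dec)$ be a continuous reduction with one call and error $0$. For every $G\in\mc G$, the map
\[
\Dec(G,\cdot):\Phi(T(G))\to\Phi(G)
\]
is surjective and induces an injection in \v{C}ech cohomology. Moreover,
\[
\rho_1(m,n,0)=\min\{m,n\}-1.
\]
\end{theorem}

Every $(k+2)\times(k+2)$ game has strategic rank at most $k+1$. Theorem~\ref{thm:exact} therefore separates each level of the rank hierarchy from the next, under exact continuous reductions with one call.

\section{Proof of the Lower Bounds}\label{sec:lower}

Subsections~\ref{subsec:config}--\ref{subsec:BU} prove Theorem~\ref{thm:lower}. We construct games whose approximate equilibria include $2r+1$ separated regions. By moving the game around a loop, we can permute these regions in any way. A reduction treats the regions symmetrically before its first call, but its output can lie in only one of them. We locate a call that breaks the symmetry, and show that for some input the query at this call has strategic rank at least $r$.

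Throughout these subsections, fix a continuous reduction with $h$ calls and error $\eps$. We treat the two cases of the theorem together, with the parameters
\[
(t,w,\theta)=(1,\,1,\,3/4)\ \text{ in case (a)},\qquad(t,w,\theta)=(2,\,1/4,\,9/10)\ \text{ in case (b)}.
\]
Choose $\kappa\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
\eps<w^2(1-\theta)\eta,\qquad\text{where }\ \eta=w\theta(1-\kappa)-(1-\theta).
\end{equation}
This is possible because $w^2(1-\theta)\eta$ tends to $1/8$ in case (a), and to $1/1280$ in case (b), as $\kappa\to0$. Put $\varphi(x)=\min\{1,x/\kappa\}$.

\subsection{Games with Separated Regions}\label{subsec:config}

Partition the rows into $t$ nonempty \emph{blocks}, and likewise the columns. The sizes are chosen in Subsection~\ref{subsec:family}. Let $P_{ab}=1$ if row $a$ and column $b$ lie in blocks with the same number, and $P_{ab}=0$ otherwise. For matrices $A,B$ with entries in $[0,1]$, define
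\[
[A,B]=\big((1-w)P+wA,\ \ (1-w)(\one\one^\tr-P)+wB\big)\in\mc G.
\]
In case (a) this is just $(A,B)$. In case (b) the players also play matching pennies on the blocks, with the following effect (see Appendix~\ref{app:aux}).

\begin{lemma}\label{lem:mass}
In every $\eps$-NE of $[A,B]$, each block has probability at least $w$.
\end{lemma}

The regions will be indexed by
\[
E=\{*\}\cup\{(i,+),(i,-):1\le i\le r\},\qquad|E|=2r+1.
\]
Let $\Gamma$ be the group of all permutations of $E$.

\begin{definition}[Configuration]\label{def:config}
A configuration is a family $F=(\vec f_e,\vec g_e)_{e\in E}$, with $\vec f_e\in[0,1]^m$ and $\vec g_e\in[0,1]^n$, such that:
\begin{enumerate}[label=(C\arabic*)]
\item each $\vec f_e$ takes the value $1$ in every row block, and each $\vec g_e$ takes the value $1$ in every column block;
\item for every $e$ and every row $a$, there is a column block $J$ such that
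\[
J\cap\supp\vec g_e\cap\supp\vec g_{e'}=\emptyset\quad\text{for all }e'\ne e\text{ with }f_{e'}(a)>0,
\]
and the same holds with the roles of rows and columns exchanged.
\end{enumerate}
\end{definition}

Configurations carry the Euclidean topology, and $\Gamma$ acts on them by relabeling. Define
\[
A^F_{ab}=\max_e f_e(a)\,\varphi(g_e(b)),\qquad B^F_{ab}=\max_e\varphi(f_e(a))\,g_e(b),\qquad G(F)=[A^F,B^F].
\]
The game $G(F)$ is continuous in $F$ and is unchanged by relabeling. For $e\in E$ and $\lambda\in[0,1]$, we also need the deformation
\[
G^e_\lambda(F)=\big[(1-\lambda)A^F+\lambda\vec f_e\one^\tr,\ \ (1-\lambda)B^F+\lambda\one\vec g_e^\tr\big].
\]
If $(\vec p,\vec q)$ gives every block positive probability, let its \emph{score} $s_e(F;\vec p,\vec q)$ be the smallest of the $2t$ averages
\[
\frac1{\vec p(I)}\sum_{a\in I}p_a\varphi(f_e(a)),\qquad\frac1{\vec q(J)}\sum_{b\in J}q_b\varphi(g_e(b)),
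\]
where $I$ ranges over row blocks and $J$ over column blocks. Region $e$ is the set where $s_e>\theta$.

\begin{lemma}\label{lem:barrier}
The regions are pairwise disjoint. No $\eps$-NE of $G^e_\lambda(F)$ has $s_e=\theta$. Every $\eps$-NE of $G^e_1(F)$ has $s_e>\theta$.
\end{lemma}
\begin{proof}
Let $e'\neq e$, and apply (C2) to a row $a$ with $f_{e'}(a)=1$. We obtain a column block on which $\vec g_e$ and $\vec g_{e'}$ have disjoint supports. Hence $s_e+s_{e'}\le1<2\theta$, and the regions are disjoint.

Now suppose that $(\vec p,\vec q)$ is an $\eps$-NE of $G^e_\lambda(F)$, and that either $s_e=\theta$, or $\lambda=1$ and $s_e\le\theta$. The argument is the same for both players, so assume that the score is attained at a row block $I$. Call $a\in I$ \emph{bad} if $f_e(a)<\kappa$. The other rows of $I$ have $\varphi(f_e(a))=1$. So the bad rows have total probability at least $(1-\theta)\vec p(I)\ge(1-\theta)w$.

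Choose $a^*\in I$ with $f_e(a^*)=1$, and let $a$ be bad. In the matrix $\vec f_e\one^\tr$, row $a^*$ beats row $a$ by at least $1-\kappa\ge\eta$. We claim that, when $s_e=\theta$, it also beats row $a$ by at least $\eta$ in $A^F$, against $\vec q$.

Write $\psi_b=\varphi(g_e(b))$, so that $A^F_{a^*b}\ge\psi_b$ for all $b$. Let $J$ be the block given by (C2) for $e$ and $a$. If $b\in J$ and $g_e(b)>0$, only $e$ contributes to the maximum defining $A^F_{ab}$, and so $A^F_{ab}\le\kappa\psi_b$. If $g_e(b)=0$, then $A^F_{ab}\le1=1-\psi_b$. Thus $A^F_{ab}\le\kappa\psi_b+1-\psi_b$ on $J$. Using $A^F_{ab}\le1$ outside $J$, we obtain
\[
(A^F\vec q)_{a^*}-(A^F\vec q)_a\ \ge\ (1-\kappa)\sum_{b\in J}q_b\psi_b-\sum_bq_b(1-\psi_b)\ \ge\ (1-\kappa)w\theta-(1-\theta)=\eta .
\]
The second inequality holds because $\vec q(J)\ge w$ and every column block has average at least $\theta$. This proves the claim.

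Rows $a$ and $a^*$ of $P$ coincide. In both cases, therefore, $a^*$ beats every bad row by at least $w\eta$ in the game $G^e_\lambda(F)$. Moving the probability of the bad rows to $a^*$ gains at least $w^2(1-\theta)\eta>\eps$, a contradiction.
\end{proof}

\subsection{The Type of a Transcript}\label{subsec:types}

A \emph{node of depth $j$} is a tuple $(F,\vec z_1,\dots,\vec z_j)$ such that $F$ is a configuration and $(G(F),\vec z_1,\dots,\vec z_j)\in Z_j$. If $\xi$ is a node of depth $j<h$, its \emph{children} are the nodes $(\xi,\vec z)$, where $\vec z$ is an equilibrium of the next query. The index of a clopen set of children means the index of the corresponding set of equilibria.

We attach to each node a finite summary of the rest of the computation. Let $\mc T_h=E\cup\{\bot\}$, and let $\mc T_{j-1}$ be the set of all subsets of $\mc T_j$. A node of depth $h$ has type $e$ if its decoded output lies in region $e$, and type $\bot$ if the output lies in no region. For a node $\xi$ of depth $j-1$, put
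\[
\type(\xi)=\{\tau\in\mc T_j:\text{the children of $\xi$ of type $\tau$ form a set of index }1\}.
\]

At depth $h$, the type is well defined and locally constant by Lemmas~\ref{lem:mass} and~\ref{lem:barrier}. If it is locally constant at depth $j$, then the sets in the last display are clopen, and Fact~\ref{fact:index}(iii) makes it locally constant at depth $j-1$. Hence \emph{the type is well defined and locally constant at every depth}.

The group $\Gamma$ acts on each $\mc T_j$, fixing $\bot$. It acts on nodes through their first component, since $G(\sigma F)=G(F)$. By downward induction,
\begin{equation}\label{eq:equivariant}
\type(\sigma F,\vec z_1,\dots,\vec z_j)=\sigma\type(F,\vec z_1,\dots,\vec z_j)\qquad(\sigma\in\Gamma).
\end{equation}

For $e\in E$, define $\chi_e:\mc T_j\to\F_2$ as follows. On $\mc T_h$ it is the indicator of $e$. At smaller depths, $\chi_e(\tau)=\sum_{\tau'\in\tau}\chi_e(\tau')$. The next lemma says that the reduction cannot ignore any region.

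\begin{lemma}\label{lem:odd}
For every configuration $F$ and every $e\in E$, we have $\chi_e(\type F)=1$.
\end{lemma}
\begin{proof}
Run the reduction on the games $G^e_\lambda(F)$, and consider the transcripts of all lengths, together with the parameter $\lambda\in[0,1]$. Mark a complete transcript if its output lies in region $e$. Mark a shorter transcript if its marked one-step extensions form a set of index $1$. By Lemma~\ref{lem:barrier} and Fact~\ref{fact:index}(iii), the marking is locally constant at every length. In particular, whether the empty transcript is marked does not depend on $\lambda$.

At $\lambda=1$ every complete transcript is marked. By Fact~\ref{fact:index}(ii), so is every shorter one. At $\lambda=0$, additivity of the index and downward induction show that a node $\xi$ is marked exactly when $\chi_e(\type\xi)=1$.
\end{proof}

\subsection{A Family over a Product of Spheres}\label{subsec:family}

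For $1\le i\le r$, let $S_i$ be the unit sphere of $\C^{i-1}\times\R$. Put
\[
Y=S_1\times\dots\times S_r,\qquad\dim Y=\sum_{i=1}^r(2i-2)=r(r-1).
\]
We write $\sigma_i$ both for the transposition of $(i,+)$ and $(i,-)$ and for the map of $Y$ that negates the $i$th factor. These generate a group $\Sigma\cong(\mathbb Z/2)^r$ that acts freely on $Y$.

\begin{lemma}\label{lem:family}
Under the hypotheses of Theorem~\ref{thm:lower}, the blocks can be chosen so that there is a continuous family of configurations $F(u)$, $u\in Y$, with the following properties:
\begin{enumerate}[label=(\roman*)]
\item $F(\sigma_iu)=\sigma_iF(u)$ for all $i$ and $u$;
\item all $F(u)$ have the same type $\tau_0$, and $\tau_0$ is fixed by all of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\C^{i-1}\times\R$ linearly with the hyperplane of $\R^{2i}$ on which the coordinates sum to zero. A nonzero vector $\vec x$ of this hyperplane has a positive coordinate, so we may define
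\[
\pos(\vec x)=(\vec x)_+\big/\max_ax_a\ \in[0,1]^{2i}.
\]
This is continuous and takes the value $1$ in some coordinate. The supports of $\pos(\vec x)$ and $\pos(-\vec x)$ are disjoint.

In every block, set aside one strategy for $*$, and $2r+1$ further \emph{reserved} strategies, numbered $1,\dots,2r+1$. Let $\vec f_*$ and $\vec g_*$ be the indicators of the strategies set aside for $*$. All entries not specified below are zero, and surplus strategies are put in the first block.

\emph{Case (a).} Give each $i$ its own set of $2i$ rows and its own set of $2i$ columns. On these sets, let $\vec f_{(i,\pm)}$ and $\vec g_{(i,\pm)}$ equal $\pos(\pm u_i)$. Each player needs $r(r+1)+2r+2=(r+1)(r+2)$ strategies. The supports of different elements of $E$ are disjoint, so (C1) and (C2) hold.

\emph{Case (b).} Put $m'=\lfloor m/(4r)\rfloor$ and $n'=\lfloor n/(4r)\rfloor$. The first row block contains $m'$ disjoint \emph{groups} of $2r$ rows. The second contains $r$ \emph{label} rows, numbered $1,\dots,r$. The columns are arranged in the same way, with $n'$ groups. The number of rows used is
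\[
2rm'+r+2(2r+2)\le m/2+9r\le m,
\]
and the count for columns is the same. Also $m'\ge m/(6r)$ and $n'\ge n/(6r)$, so $m'n'\ge r$. We can therefore choose \emph{distinct} pairs $(\alpha_i,\beta_i)$, $1\le i\le r$, each consisting of a row group and a column group.

Let $\vec f_{(i,\pm)}$ equal $\pos(\pm u_i)$ on the first $2i$ rows of group $\alpha_i$, and $1$ on label row $i$. Define $\vec g_{(i,\pm)}$ in the same way from group $\beta_i$ and label column $i$. Condition (C1) is clear.

To check (C2), call $(i,+)$ and $(i,-)$ \emph{partners}, and fix $e$ and a row $a$. In the second column block, only partners have intersecting supports. That block therefore works unless $e=(i,\pm)$ and its partner is positive at $a$. In that case $a$ is label row $i$ or lies in group $\alpha_i$. Every $e'\ne e$ that is positive at $a$ is then either the partner of $e$, or of the form $(l,\pm)$ with $l\ne i$ and $\alpha_l=\alpha_i$. The latter forces $\beta_l\ne\beta_i$. Either way, $\vec g_{e'}$ and $\vec g_e$ have disjoint supports in the first column block. The condition for columns follows by symmetry.

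Property (i) is immediate in both cases. For (ii), let $\iota:E\to\{1,\dots,2r+1\}$ be a bijection. Let $F^\iota$ be the configuration in which $\vec f_e$ and $\vec g_e$ are the indicators of the reserved strategies numbered $\iota(e)$. We claim that the straight segments
\[
F(u)\ \longrightarrow\ F(u)+F^\iota\ \longrightarrow\ F^\iota
\]
consist of configurations. Condition (C1) holds along both. Condition (C2) survives when supports shrink, so it suffices to check it for $F(u)+F^\iota$. Each reserved strategy lies in the support of just one element of $E$, and so creates no new intersection. For an unreserved row, the block that worked for $F(u)$ still works. For a reserved row belonging to $e'\ne e$, use the block that works in $F(u)$ for a row where $\vec f_{e'}$ equals $1$. For a reserved row belonging to $e$, the condition is vacuous. Columns are treated alike.

The type is constant along paths. Thus all the $F(u)$ and all the $F^\iota$ have the same type $\tau_0$. Since $\Gamma$ permutes the $F^\iota$, equation \eqref{eq:equivariant} shows that $\Gamma$ fixes $\tau_0$.
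\end{proof}

\subsection{The Call That Breaks the Symmetry}\label{subsec:break}

\begin{lemma}\label{lem:break}
There are $j\in\{1,\dots,h\}$, types $\tau_0\ni\tau_1\ni\dots\ni\tau_{j-1}$ fixed by $\Gamma$, and types $o_1,\dots,o_r\in\tau_{j-1}$, such that
\[
\sigma_io_i\ne o_i\qquad\text{and}\qquad\sigma_lo_i=o_i\quad\text{for all }l\ne i.
\]
\end{lemma}
\begin{proof}
The function $\chi=\sum_{e\in E}\chi_e$ is constant on $\Gamma$-orbits of types. By Lemma~\ref{lem:odd}, $\chi(\tau_0)=2r+1=1$ in $\F_2$.

Suppose that a type $\tau$ of depth less than $h$ is fixed by $\Gamma$ and has $\chi(\tau)=1$. Then $\tau$ is a union of orbits, and $\sum_{\tau'\in\tau}\chi(\tau')=1$. So $\tau$ contains an orbit of odd size on which $\chi=1$. If this orbit is a single type, we repeat the argument with that type. At depth $h$, the only orbit with $\chi=1$ is $E$, which is not a single type. We therefore reach a chain $\tau_0\ni\dots\ni\tau_{j-1}$ of fixed types, and an orbit $O\subseteq\tau_{j-1}$ of odd size greater than $1$.

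The $2$-group $\Sigma$ has a fixed point $o\in O$, because $|O|$ is odd. The transpositions $(*\ e)$ generate $\Gamma$, so one of them moves $o$. It is disjoint from $r-1$ of the transpositions $\sigma_1,\dots,\sigma_r$, and these fix $o$. Given $i$, choose $\varsigma\in\Gamma$ that conjugates $(*\ e)$ to $\sigma_i$, and conjugates those $r-1$ transpositions to the $\sigma_l$ with $l\ne i$. Then $o_i=\varsigma o\in O$ has the required properties.
\end{proof}

Note that $\sigma_io_i$ also belongs to $\tau_{j-1}$, since $\tau_{j-1}$ is fixed by $\Gamma$.

\subsection{Finding a Query of High Rank}\label{subsec:BU}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $j$ and the types given by Lemma~\ref{lem:break}. We shall find one input on which the $j$th query has $r$ independent pairs of equilibria.

\emph{Step 1: a system of equations.} By Tietze's theorem, extend each $T_l$ continuously to $\mc G\times\prod_{l'<l}\R^{m_{l'}+n_{l'}}$. Consider the manifold
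\[
\mc W=Y\times\prod_{l<j}\R^{m_l+n_l}\times\big(\R^{m_j+n_j}\big)^{2r},
\]
with points $(u,\vec z_1,\dots,\vec z_{j-1},\vec z_1^+,\vec z_1^-,\dots,\vec z_r^+,\vec z_r^-)$. At such a point, write $Q_l=T_l(G(F(u)),\vec z_1,\dots,\vec z_{l-1})$ for $l\le j$. Let $\mc H$ be the map on $\mc W$ whose components are
\[
H_{Q_l}(\vec z_l)\quad(l<j)\qquad\text{and}\qquad H_{Q_j}(\vec z_i^\pm)\quad(1\le i\le r).
\]
A point is a zero of $\mc H$ exactly when $\xi=(F(u),\vec z_1,\dots,\vec z_{j-1})$ is a node and all the $\vec z_i^\pm$ are equilibria of the next query. The zero set is compact. Let $K$ be the set of zeros at which
\[
\type(F(u),\vec z_1,\dots,\vec z_l)=\tau_l\ \ (l<j),\qquad\type(\xi,\vec z_i^+)=o_i,\qquad\type(\xi,\vec z_i^-)=\sigma_io_i
\]
for all $i$. This is a clopen subset of the zero set.

Fix $u$, and solve for the remaining vector variables one at a time. By the definition of type, each ranges over a set of index $1$, whatever admissible values the earlier variables take. Repeated use of the product rule for triangular systems (Lemma~\ref{lem:triangular} in Appendix~\ref{app:top}) gives
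\begin{equation}\label{eq:fiber}
\ind(\mc H(u,\cdot),K_u)=1\qquad\text{for every }u\in Y.
\end{equation}

Let $\sigma_i$ act on $\mc W$ by negating $u_i$ and exchanging $\vec z_i^+$ with $\vec z_i^-$. This defines a free action of $\Sigma$. It leaves each $Q_l$ unchanged, and it permutes the components of $\mc H$. By \eqref{eq:equivariant} and Lemmas~\ref{lem:family}(i) and~\ref{lem:break}, it preserves $K$.

\emph{Step 2: making the pairs orthogonal.} Write $Q_j=(\hat A,\hat B)$ and $\vec z_i^\pm=(\vec p_i^\pm,\vec q_i^\pm)$. Define two $r\times r$ matrices of continuous functions on $\mc W$ by
\[
X^A_{il}=(\vec p_i^+-\vec p_i^-)^\tr\hat A(\vec q_l^+-\vec q_l^-),\qquad X^B_{il}=(\vec p_i^+-\vec p_i^-)^\tr\hat B(\vec q_l^+-\vec q_l^-).
\]
We claim that, at some point of $K$, both matrices vanish above the diagonal. Equivalently, the map
\[
\Xi=\big(X^A_{il}+\sqrt{-1}\,X^B_{il}\big)_{i<l}:\ \mc W\to\C^{r(r-1)/2}
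\]
has a zero on $K$. The component $\Xi_{il}$ changes sign under $\sigma_i$ and under $\sigma_l$, and is fixed by the other generators.

Write $u_l=(u_{l,1},\dots,u_{l,l})$, with the last coordinate real. The map
\[
\Xi'=\big(u_{i,i}\,u_{l,i}\big)_{i<l}
\]
has the same symmetries as $\Xi$, and its zeros are easy to find. Since $u_{1,1}=\pm1$, a zero has $u_{l,1}=0$ for all $l>1$. This gives $u_{2,2}=\pm1$, then $u_{l,2}=0$ for all $l>2$, and so on. Thus the zeros in $Y$ form a single $\Sigma$-orbit, that of the point $u^\circ$ with $u^\circ_l=(0,\dots,0,1)$ for all $l$. Near $u^\circ$ the numbers $u_{l,i}$, $i<l$, are coordinates on $Y$. In these coordinates the derivative of $\Xi'$ at $u^\circ$ is the identity.

Choose a $\Sigma$-invariant open neighborhood $\Omega$ of $K$ that contains no other zero of $\mc H$. The equivariant maps
\[
\big((1-\lambda)\Xi+\lambda\Xi',\ \mc H\big),\qquad0\le\lambda\le1,
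\]
are sections of a vector bundle over the manifold $\Omega/\Sigma$. The rank of this bundle equals the dimension of the manifold, because $\dim Y=r(r-1)$. All zeros lie in the compact set $K/\Sigma$. By Fact~\ref{fact:euler} in Appendix~\ref{app:top}, the number of zeros modulo $2$ does not depend on $\lambda$.

For $\lambda=1$, the zero set is the image of $\{u^\circ\}\times K_{u^\circ}$. By Lemma~\ref{lem:triangular} and \eqref{eq:fiber}, its index is $1$. Hence there is a zero for $\lambda=0$, which proves the claim. (When $r=1$, the map $\Xi$ has no components, and \eqref{eq:fiber} already shows that $K$ is nonempty.)

\emph{Step 3: the rank.} Fix a zero of $\Xi$ in $K$. The equilibria $\vec z_i^+$ and $\vec z_i^-$ of $(\hat A,\hat B)$ give children of different types, so no segment of equilibria joins them. By Lemma~\ref{lem:pair}, $X^A_{ii}$ and $X^B_{ii}$ are nonnegative and not both zero. For every $\gamma>0$, the matrix $X^A+\gamma X^B$ is therefore triangular with positive diagonal, and has rank $r$.

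Differences of probability vectors are orthogonal to $\one$. So for every $D\in\mc M_{m_j\times n_j}$,
\[
(X^A+\gamma X^B)_{il}=(\vec p_i^+-\vec p_i^-)^\tr(\hat A+\gamma\hat B-D)(\vec q_l^+-\vec q_l^-).
\]
It follows that $\rank(\hat A+\gamma\hat B-D)\ge r$ for all $\gamma>0$ and all $D$. That is, $\srank(\hat A,\hat B)\ge r$.
\end{proof}

\subsection{Exact Reductions}\label{subsec:exact}

For exact equilibria and a single call, a different invariant gives the sharp answer. The convexity used in the next proof is implicit in \cite[Lemma~6]{AGMSS}.

\begin{prop}\label{prop:cohomology}
If $\srank G\le k$, then the reduced \v{C}ech cohomology of $\Phi(G)$ vanishes in all degrees $d\ge k$.
\end{prop}
\begin{proof}
After a PAT, we may assume that $C=A+B$ has rank at most $k$. The map $(\vec p,\vec q)\mapsto C^\tr\vec p$ sends $\Phi(G)$ onto a compact subset of a vector space of dimension at most $k$. If two equilibria have the same image, then the two numbers in Lemma~\ref{lem:pair} sum to zero, and hence both vanish. The fibers of the map are therefore convex. By Fact~\ref{fact:cech}(i) in Appendix~\ref{app:top}, $\Phi(G)$ has the cohomology of its image. Fact~\ref{fact:cech}(ii) completes the proof.
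\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $G=(A,B)\in\mc G$. For $\vec c=(\vec c_1,\vec c_2)\in\R^{m+n}$, put
\[
G_{\vec c}=\frac1{1+2\|\vec c\|_\infty}\Big(A+\vec c_1\one^\tr+\|\vec c\|_\infty\one\one^\tr,\ \ B+\one\vec c_2^\tr+\|\vec c\|_\infty\one\one^\tr\Big)\in\mc G.
\]
Then $G_{\vec0}=G$. Write $\omega(\vec x)=\vec x+\vec v_G(\vec x)$. As in \eqref{eq:H},
\begin{equation}\label{eq:KM}
\vec x\in\Phi(G_{\vec c})\iff\vec x=\pi(\omega(\vec x)+\vec c).
\end{equation}
In particular, $\omega$ maps $\Phi(G)$ homeomorphically onto a compact set $K$, with inverse $\pi$.

Let the queries have size $m_1\times n_1$. The map $(\vec c,\vec z)\mapsto\Dec(G_{\vec c},\vec z)$ is defined on a closed subset of $\R^{m+n}\times\R^{m_1+n_1}$. Extend it to a continuous map $\vec d$ from the whole space to $\Delta_m\times\Delta_n$, and define
\[
\Psi(\vec c,\vec z)=\Big(\vec c+\omega(\vec d(\vec c,\vec z)),\ H_{T(G_{\vec c})}(\vec z)\Big).
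\]
This self-map of Euclidean space differs from the identity by a bounded amount.

Suppose that $\Psi(\vec c,\vec z)=(\omega(\vec x),\vec0)$ with $\vec x\in\Phi(G)$. Then $\vec z\in\Phi(T(G_{\vec c}))$, and so $\vec x'=\vec d(\vec c,\vec z)$ lies in $\Phi(G_{\vec c})$. By \eqref{eq:KM},
\[
\vec x'=\pi(\omega(\vec x')+\vec c)=\pi(\omega(\vec x))=\vec x,
\]
and hence $\vec c=\vec0$. Conversely, $\Psi(\vec0,\vec z)=(\omega(\Dec(G,\vec z)),\vec0)$ for every $\vec z\in\Phi(T(G))$. Thus
\[
\Psi^{-1}(K\times\{\vec0\})=\{\vec0\}\times\Phi(T(G)),
\]
and on this set $\Psi$ is $\Dec(G,\cdot)$ followed by a homeomorphism. Lemma~\ref{lem:degree} in Appendix~\ref{app:top} now gives the first assertion.

For the second, we already know that $\rho_1(m,n,0)\le\min\{m,n\}-1$. Assume without loss of generality that $m\le n$. Let both players receive $1$ at $(a,b)$ if $b\le m$ and $a\ne b$, and $0$ otherwise. No column beyond the $m$th is ever a best response, so we may regard $\vec q$ as a point of $\Delta_m$. In equilibrium, each player uses only strategies to which the other gives the least probability. If both have full support, both are uniform. Otherwise their supports are disjoint, and every pair with disjoint supports is an equilibrium. The map $(\vec p,\vec q)\mapsto\vec p-\vec q$ identifies these pairs with
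\[
\{\vec x\in\R^m:\one^\tr\vec x=0,\ \|\vec x\|_1=2\},
\]
which is a sphere of dimension $m-2$.

For this game $G$, the set $\Phi(G)$ thus has nonzero reduced cohomology in degree $m-2$. By the first assertion, so does $\Phi(T(G))$. Proposition~\ref{prop:cohomology} gives $\srank T(G)\ge m-1$.
\end{proof}

Proposition~\ref{prop:cohomology} also shows that this last game has the same equilibrium set as no game of rank below $\min\{m,n\}-1$. This conclusion does not involve continuity, and it covers strategic equivalence in the broad sense of \cite[Definition~2]{Heyman}.

\section{Algorithm for Continuous Rank Reduction (CRR)}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. If $16(mn/\eps^2)^{1/3}\ge\min\{m,n\}-1$, the PAT described in Section~\ref{sec:prelim} suffices. Otherwise, set
\[
s=\big\lceil2(mn/\eps^2)^{1/3}\big\rceil,\qquad\eta=\eps/3,\qquad\Lambda=2+\sqrt s,
\]
and note that $s=O(\min\{m,n\})$. The idea is to describe the column player's payoff vector $B^\tr\vec p$, up to error $\eta$, by a low-rank part and a sparse part. Only these two descriptions will contribute to the rank of the new game.

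\subsection{A Low-Rank and Sparse Decomposition}

Write $B=L+R$, where $R$ is obtained from $B$ by capping its singular values at $\eta s$. Explicitly, $R=Bg(B^\tr B)$, where $g(x)=\min\{1,\eta s/\sqrt x\}$ and $g(0)=1$. Both $L$ and $R$ are continuous in $B$. The squares of the singular values of $B$ sum to at most $mn$, so
\begin{equation}\label{eq:svd}
\|R\|_{\mathrm{op}}\le\eta s,\qquad\rank L\le\frac{mn}{\eta^2s^2}.
\end{equation}

\begin{lemma}\label{lem:sparse}
For $\vec p\in\Delta_m$, define
\begin{equation}\label{eq:ab}
\vec a=\big(\vec p-\tfrac1s\one\big)_+,\qquad\vec b^\pm=\big(\pm R^\tr(\vec p-\vec a)-\eta\one\big)_+.
\end{equation}
The vector $\vec x=(\vec a,\vec b^+,\vec b^-)$ has at most $2s$ nonzero entries, all less than $\Lambda$. Moreover,
\[
\big\|B^\tr\vec p-(L^\tr\vec p+R^\tr\vec a+\vec b^+-\vec b^-)\big\|_\infty\le\eta.
\]
\end{lemma}
\begin{proof}
At most $s$ entries of $\vec p$ exceed $1/s$. The entries of $\vec p-\vec a$ lie in $[0,1/s]$ and sum to at most $1$, so $\|\vec p-\vec a\|_2^2\le1/s$. By \eqref{eq:svd}, the vector $\vec d=R^\tr(\vec p-\vec a)$ satisfies $\|\vec d\|_2^2\le\eta^2s$. Hence at most $s$ of its entries exceed $\eta$ in absolute value, and none exceeds $\sqrt s$. Finally, the error in the last display is $\vec d-(\vec b^+-\vec b^-)$, which is $\vec d$ with its entries clipped to $[-\eta,\eta]$.
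\end{proof}

Let $V$ be the $(4s+1)\times(m+2n)$ matrix with entries $V_{il}=l^{\,i}$, $0\le i\le4s$. The following is well known \cite{DT}; a proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:moment}
If $\vec x,\hat{\vec x}\ge\vec0$, the vector $\vec x$ has at most $2s$ nonzero entries, and $V\hat{\vec x}=V\vec x$, then $\hat{\vec x}=\vec x$.
\end{lemma}

\subsection{The Reduced Game}

The new row player controls
\[
\vec p\in\Delta_m,\qquad\vec x=(\vec a,\vec b^+,\vec b^-)\in[0,\Lambda]^{m+2n},\qquad\hat{\vec x}=(\hat{\vec a},\hat{\vec b}^+,\hat{\vec b}^-)\in[0,\Lambda]^{m+2n}.
\]
The new column player controls
\[
\vec q\in\Delta_n,\qquad\vec\mu\in[-1,1]^{4s+1},\qquad(\vec\nu^0,\vec\nu^+,\vec\nu^-)\in[0,2]^{m+2n}.
\]
Here $\vec x$ is a free variable; the payoffs will force it towards \eqref{eq:ab}. Define
\begin{align*}
U_1&=-\vec\mu^\tr V\hat{\vec x},&W_1&=-\vec\mu^\tr V\vec x,\\
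U_2&=-\vec q^\tr(R^\tr\hat{\vec a}+\hat{\vec b}^+-\hat{\vec b}^-),&W_2&=\vec p^\tr L\vec q,\\
U_3&=\vec p^\tr A\vec q,\\
U_4&=-\one^\tr\vec a-(\vec\nu^0)^\tr\big(\vec p-\tfrac1s\one-\vec a\big),\\
U_5&=\sum_\pm\Big[-\one^\tr\vec b^\pm-(\vec\nu^\pm)^\tr\big(\pm R^\tr(\vec p-\vec a)-\eta\one-\vec b^\pm\big)\Big].
\end{align*}

We convert these functions into matrices. Represent $\Delta_m$ and $\Delta_n$ by blocks of $m$ and $n$ pure strategies. Represent each interval by a block of two pure strategies, one for each endpoint. Add blocks with a single strategy until both players have the same number $t$ of blocks.

Each variable is read as a \emph{linear} function of its owner's mixed strategy. The vectors $\vec p$ and $\vec q$ are $t$ times the probabilities in their blocks. An interval variable is $t$ times the sum of the two endpoints weighted by their probabilities. If all blocks have probability $1/t$, the variables lie in their stated domains. Multiply any term that involves only one player's variables by the other player's total probability, which is $1$. Then each $U_i$ and $W_i$ is a bilinear form, and we identify it with its matrix.

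As before, let $P_{ab}=1$ if row $a$ and column $b$ lie in blocks with the same number, and $P_{ab}=0$ otherwise. For $\delta>0$, set
\begin{equation}\label{eq:reduced}
\hat A=P+\sum_{i=1}^5\delta^iU_i,\qquad\hat B=-\hat A+\delta W_1+\delta^2W_2.
\end{equation}

\begin{algorithm}
\caption{Continuous rank reduction, with $\delta=\delta(m,n,\eps)$ sufficiently small}
\begin{algorithmic}[1]
\Procedure{CRR}{$A,B$}
\State split $B=L+R$ by capping the singular values at $\eta s$
\State form $(\hat A,\hat B)$ as in \eqref{eq:reduced}
\State obtain any equilibrium of $(\hat A,\hat B)$ from the solver
\State \Return its conditional distributions on the blocks of $\vec p$ and $\vec q$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The game \eqref{eq:reduced} is continuous in $(A,B)$ and has $O(m+n)$ strategies. Put $k=(mn/\eps^2)^{1/3}\ge1$, so that $2k\le s\le2k+1$. Then
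\[
\rank(\hat A+\hat B)\le\rank V+\rank L\le4s+1+\frac{9k^3}{s^2}\le8k+5+\frac94k\le16k.
\]
We claim that, for all sufficiently small $\delta$, every $G\in\mc G$ and every equilibrium of \eqref{eq:reduced}, all blocks have positive probability and the output is $\eps$-well-supported. This will complete the proof, since the decoder is then continuous.

Suppose not, and take a sequence of counterexamples with $\delta\to0$. Pass to a subsequence along which the games $G$ and the equilibria converge and the supports of the equilibria are constant. The limit is an equilibrium of $(P,-P)$, so it gives every block probability $1/t$. Hence the blocks eventually have positive probability, and the outputs converge to the limiting values of $\vec p$ and $\vec q$. After passing to a further subsequence, some fixed pure strategy of $G$ is always in use and is more than $\eps$ worse than a best response. In the limit, it is at least $\eps$ worse.

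Assign \emph{levels} $1,\dots,5$ to the variables as follows:
\[
1:\ \hat{\vec x},\vec\mu;\qquad2:\ \vec q;\qquad3:\ \vec p;\qquad4:\ \vec a,\vec\nu^0;\qquad5:\ \vec b^\pm,\vec\nu^\pm.
\]
A variable of level $i$ appears in its owner's payoff only in terms of order $\delta^i$ or smaller. The matrix $P$ does not distinguish between strategies in the same block. Compare two pure strategies of a block of level $i$, divide by $\delta^i$, and pass to the limit. It follows that each pure strategy in use maximizes, within its block, the coefficient of $\delta^i$ in its owner's limiting payoff. From now on, all variables denote their limits.

\emph{Levels 4 and 5.} Consider one coordinate $a$ of $\vec a$ and the matching coordinate $\nu$ of $\vec\nu^0$. Let $y<\Lambda$ be the matching coordinate of $\vec p-\frac1s\one$. Then $a$ maximizes $a(\nu-1)$ on $[0,\Lambda]$, and $\nu$ maximizes $\nu(y-a)$ on $[0,2]$. If $a<y$, then $\nu=2$ and $a=\Lambda$, which is impossible. If $a>\max\{y,0\}$, then $\nu=0$ and $a=0$, which is also impossible. Thus $a=\max\{y,0\}$. The same argument applies to $\vec b^\pm$, whose targets are less than $\Lambda$ by Lemma~\ref{lem:sparse}. Hence $\vec x$ is given by \eqref{eq:ab}.

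\emph{Level 1.} The vector $\vec\mu$ maximizes $\vec\mu^\tr V(\hat{\vec x}-\vec x)$. The vector $\hat{\vec x}$ minimizes $\vec\mu^\tr V\hat{\vec x}$ over a box that contains $\vec x$. Therefore
\[
\|V(\hat{\vec x}-\vec x)\|_1=\vec\mu^\tr V(\hat{\vec x}-\vec x)\le0.
\]
By Lemmas~\ref{lem:sparse} and~\ref{lem:moment}, $\hat{\vec x}=\vec x$.

\emph{Levels 2 and 3.} Each column of $G$ in use maximizes the vector $L^\tr\vec p+R^\tr\vec a+\vec b^+-\vec b^-$. By Lemma~\ref{lem:sparse}, it is within $2\eta<\eps$ of a best response to $\vec p$. Each row of $G$ in use maximizes $A\vec q$. This contradicts the choice of the sequence.
\end{proof}

The value of $\delta$ comes from a compactness argument. We make no claim about the bit complexity of the reduced game.

\section{Conclusion}\label{sec:conclusion}

For every fixed error $0<\eps<1/1280$, continuous reductions can lower the rank of all $n\times n$ games to order $n^{2/3}$, and no further, whatever the number of calls. For exact equilibria and one call, they cannot go below $n-1$. Any method that reduces all games to the tractable manifold of \cite{Heyman} with error below $1/8$ must therefore leave the model of Definition~\ref{def:reduction}. It might make discontinuous choices, for example, or rely on which equilibrium the solver returns.

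Three questions remain open. We have not determined the dependence on $\eps$; the upper bound reaches order $n$ when $\eps$ is of order $n^{-1/2}$. For $1/1280\le\eps<1/8$, we know only that $\rho(n,n,\eps)$ lies between the orders $n^{1/2}$ and $n^{2/3}$. For exact equilibria and many calls, we know only that $\lfloor n^{2/3}/18\rfloor\le\rho(n,n,0)\le n-1$.

\appendix
\section{Proofs of Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
The first number equals
\[
(\vec p^+-\vec p^-)^\tr A\vec q^++(\vec p^--\vec p^+)^\tr A\vec q^-.
\]
Both terms are nonnegative by the equilibrium conditions. If their sum vanishes, then $\vec p^+$ and $\vec p^-$ are best responses to both $\vec q^+$ and $\vec q^-$. Every mixture of the former is then a best response to every mixture of the latter. The argument for $B$ is the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
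There is nothing to prove in case (a). In case (b), we have $8\eps<1/4$. Suppose that one player gives some block probability greater than $3/4$. For the other player, the matching-pennies term then favors one block. Each strategy of that block earns at least $\frac34\cdot\frac34=\frac9{16}$. Each strategy of the other block earns at most $\frac34\cdot\frac14+\frac14=\frac7{16}$. The unfavored block therefore has probability at most $8\eps$, and the favored one has probability greater than $3/4$.

Now apply this observation to the second player. One player wants to match and the other to mismatch, so the first player's original block is unfavored. Its probability is then at most $8\eps$, a contradiction. Hence no block has probability greater than $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The polynomial $f(y)=\prod_{l\in\supp\vec x}(y-l)^2$ has degree at most $4s$. Hence $\sum_lf(l)\hat x_l=\sum_lf(l)x_l=0$. Since $f$ is positive off $\supp\vec x$ and $\hat{\vec x}\ge\vec0$, the support of $\hat{\vec x}$ lies in that of $\vec x$. The corresponding columns of the Vandermonde matrix $V$ are linearly independent.
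\end{proof}

\section{Results From Topology}\label{app:top}

We use the following two textbook facts.

\begin{fact}[{\cite[Ch.~5]{Hirsch}}]\label{fact:euler}
Consider a continuous section, with compact zero set, of a vector bundle of rank $d$ over a smooth $d$-manifold without boundary. Its number of zeros modulo $2$ is defined by counting the zeros of a sufficiently close transverse smooth approximation. This number is invariant under homotopies whose zeros stay in a compact set. It vanishes if the section has no zero. If all zeros lie in one trivializing chart, it equals their index in that chart.
\end{fact}

\begin{fact}\label{fact:cech}
\begin{enumerate}[label=(\roman*)]
\item (Vietoris--Begle; \cite[Sec.~6.9]{Spanier}.) A continuous surjection between compact metric spaces whose fibers are contractible induces an isomorphism in \v{C}ech cohomology.
\item (Duality; \cite[Sec.~VI.8]{Bredon}.) For compact $K\subseteq\R^d$, cap product with the fundamental class $o_K\in H_d(\R^d,\R^d\setminus K)$ is an isomorphism $\check H^i(K)\to H_{d-i}(\R^d,\R^d\setminus K)$. In particular, the reduced cohomology of a nonempty $K$ vanishes in degrees $i\ge d$.
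\end{enumerate}
\end{fact}

The next two lemmas are also standard. We include proofs in the forms that we need.

\begin{lemma}\label{lem:triangular}
Let $H(x,y)=(H_1(x),H_2(x,y))$ be continuous, where $H_1$ maps an open subset of $\R^c$ to $\R^c$, and $y$ and $H_2(x,y)$ lie in $\R^d$. Let $K_1$ and $K$ be compact, relatively open subsets of the zero sets of $H_1$ and $H$, with $K\subseteq K_1\times\R^d$. If $\ind(H_2(x,\cdot),K_x)=1$ for all $x\in K_1$, then $\ind(H,K)=\ind(H_1,K_1)$.
\end{lemma}
\begin{proof}
Choose a bounded open set $\Omega\supseteq K$ whose closure lies in the domain and contains no other zero of $H$. Put $C=\overline\Omega\cap H_2^{-1}(0)$. The projection of the compact set $C\cap\partial\Omega$ misses $K_1$. For $x$ near $K_1$, the fiber $C_x$ is therefore a compact, relatively open set of zeros of $H_2(x,\cdot)$, and its index is locally constant. Choose a bounded open set $U\supseteq K_1$ so small that $\overline U$ contains no other zero of $H_1$, that $C\cap\partial\Omega$ has no point over $\overline U$, and that the index of $C_x$ is $1$ on $\overline U$.

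Approximate $H_1$ on $\overline U$ by a smooth map $\tilde H_1$ with regular zeros $x_1,\dots,x_N$. Then $N\equiv\ind(H_1,K_1)\pmod2$. Replacing $H_1$ by $\tilde H_1$ does not change the degree of $H$ on $\Omega\cap(U\times\R^d)$. Near $\{x_i\}\times C_{x_i}$, deform $H_2(x,y)$ to $H_2(x_i,y)$ by moving $x$ linearly to $x_i$. The zeros of the system do not move. By the product formula for the degree, each $x_i$ contributes $1$ modulo $2$.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $\Psi:\R^d\to\R^d$ be continuous and at bounded distance from the identity. Then $\Psi$ is surjective. For every compact $K\subseteq\R^d$, the map $\Psi^*:\check H^*(K)\to\check H^*(\Psi^{-1}(K))$ is injective.
\end{lemma}
\begin{proof}
The straight-line homotopy from $\Psi$ to the identity is proper. So $\Psi$ is a proper map of degree one, and in particular it is surjective. The set $K'=\Psi^{-1}(K)$ is compact, and $\Psi_*o_{K'}=o_K$. By naturality of the cap product,
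\[
\Psi_*(\Psi^*\alpha\cap o_{K'})=\alpha\cap o_K\qquad\text{for all }\alpha\in\check H^*(K).
\]
If $\Psi^*\alpha=0$, then $\alpha=0$ by Fact~\ref{fact:cech}(ii).
\end{proof}

\end{document}
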